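# Noise Injection: Exponential Lower Bounds on the Taylor Order in the Small-Variance Limit

Claude

*Autonomous unpublished manuscript*

Training with a small amount of gaussian input noise is commonly identified with minimizing a Taylor expansion of the perturbed cost. This article determines how long the expansion must be. We consider tanh networks with bounded weights and a fixed sample of $\ell$ distinct inputs in $\mathbb R^d$ with nonconstant targets. As the variance vanishes, the expansion of order $p$ stays within constant factors of the perturbed cost if and only if $p\ge\nu$, where $\nu$ is the highest order of contact that a network can have with the targets. For $D\ge2$ hidden layers of fixed width at least $2\ell+8$, and a weight bound above a sample-dependent constant, $2^D\le\nu\le 2^{O(D\log D)}$. For these networks, every expansion of order $1\le p\le 2^D-2$ selects the wrong solution: no limit of its minimizers is a limit of minimizers of the perturbed cost. In contrast, for a network with $W$ weights, $W+1$ noise vectors per example almost surely give a cost within (random) constant factors of the perturbed cost. Finally, for one hidden layer with sufficient width and output weight budget, the usual first-order expansion selects in the limit the largest mean squared Laplacian among interpolants with zero gradient at the data.

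## 1 Introduction

Let $(\mathbf x^i,y^i)\in\mathbb R^d\times\mathbb R$, $1\le i\le\ell$, be a sample, and let $\mathcal F$ be a class of networks. Noise injection (NI) with variance $t=\sigma^2$ and $m$ replications minimizes

$$C_{NI}^m(f,t)=\frac1{m\ell}\sum_{k=1}^m\sum_{i=1}^\ell\big(f(\mathbf x^i+\sigma\boldsymbol\xi^{k,i})-y^i\big)^2,\tag{1.1}$$

where the $\boldsymbol\xi^{k,i}$ are independent standard gaussian vectors. We keep them fixed when $t$ varies. The expectation of this cost is

$$C_{NI}(f,t)=\frac1\ell\sum_{i=1}^\ell\mathbb E\big(f(\mathbf x^i+\sigma\boldsymbol\xi)-y^i\big)^2,\tag{1.2}$$

whose Taylor expansion of order $p$ in $t$ is

$$C_p(f,t)=\frac1\ell\sum_{i=1}^\ell\sum_{k=0}^p\frac{t^k}{2^kk!}\,\Delta^k\big[(f-y^i)^2\big](\mathbf x^i).\tag{1.3}$$

Thus $C_0$ is the empirical cost, and $C_1$ is the usual deterministic substitute for NI.

Bishop (1995) and Leen (1995) related $C_1$ to a gradient penalty. Bishop noted that the first-order term is not positive, and An (1996) stressed the role of its indefinite part. Grandvalet, Canu, and Boucheron (1997) derived $C_1$ from the heat equation. They showed that with bounded weights, the minima of $C_1$ and $C_{NI}$ approach those of $C_0$, and that nondegenerate critical points move by $O(t)$. They concluded that for sigmoidal networks, the two minimization problems become equivalent as the variance vanishes. Later work computed the next term (Rifai, Glorot, Bengio, & Vincent, 2011) and treated noise in hidden layers (Camuto, Willetts, Şimşekli, Roberts, & Holmes, 2020). Orvieto, Raj, Kersting, and Bach (2023) identified the leading regularizer induced by weight noise in overparameterized models. To our knowledge, no lower bound on the required order of expansion has been given.

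When a network can fit the sample in many ways, approaching the set of minima of $C_0$ says little, since what matters is which minimum is selected. We use two definitions.

- A *limit network* of a cost is a network whose weights are a limit of global minimizers of that cost along some sequence $t\to0$.
- A cost $C$ is *faithful* if there are $c,K,t_0>0$ such that $c\,C_{NI}\le C\le K\,C_{NI}$ on $\mathcal F\times(0,t_0]$.

We first find the exact order from which $C_p$ is faithful (see section 2.1) and describe what a shorter expansion selects (see section 2.2). The main result is that for sufficiently wide networks with a sufficiently large weight bound, all expansions up to an order exponential in the depth have the wrong limit networks (see section 2.3). Hence the equivalence of Grandvalet et al. does not extend to these networks, and no fixed number of additional terms restores it at all depths. At fixed width, the exponent is optimal up to a logarithm (see section 2.4).

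We then turn to the random cost. It is faithful with a number of replications linear in the number of weights (see section 3.1), although a small relative error requires far more (see section 3.2). For one hidden layer, we compare the prediction errors of the minimizers of $C_{NI}$ and $C_1$ near the data, over an explicit range of variances (see section 3.3). Results proved here are called observations, and quoted results are called theorems.

## 2 Taylor Expansions

The following assumption holds throughout.

**Assumption 1.** The inputs are distinct, and the targets are not all equal. The class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ is given by a layered architecture with tanh hidden units and an affine output. The set $\Theta\subset\mathbb R^W$ of weights and biases is compact and semialgebraic.

Each derivative of $f_\theta$ in $\mathbf x$ is then bounded on $\Theta\times\mathbb R^d$. The positive constants $c,K$ and those implied by $O(\cdot)$ may change from line to line. They do not depend on $f\in\mathcal F$ or on $t\le1$.

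**2.1 Flatness and the Critical Order.** For $\ell$-tuples $u=(u_i)$ of functions on $\mathbb R^d$, let

$$\langle u,v\rangle=\frac1\ell\sum_i\mathbb E\,u_i(\boldsymbol\xi)v_i(\boldsymbol\xi),$$

and let $\|\cdot\|$ be the associated norm. Let $H_j(f)$ be the tuple whose $i$th entry is the homogeneous term of degree $j$ in the Taylor series of $f-y^i$ at $\mathbf x^i$. Define the *flatness* of a network and of the class by

$$\nu(f)=\min\{j:H_j(f)\ne0\},\qquad \nu=\sup_{f\in\mathcal F}\nu(f).$$

For example, $\nu(f)\ge2$ means that $f$ interpolates the sample with zero gradient at every input.

Put $R=(f(\mathbf x^i+\sigma\,\cdot)-y^i)_i$ and $S_k=\sum_{j\le k}\sigma^jH_j$. Then $C_{NI}=\|R\|^2$, and Taylor's formula gives

$$|(R-S_k)_i(\boldsymbol\xi)|\le K\sigma^{k+1}|\boldsymbol\xi|^{k+1}.\tag{2.1}$$

A homogeneous polynomial $P$ of degree $2k$ has gaussian mean $\Delta^kP/(2^kk!)$, and one of odd degree has mean zero. Therefore

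$$C_p=\sum_{j+k\le2p}\sigma^{j+k}\langle H_j,H_k\rangle,\tag{2.2}$$

and the terms with $j+k$ odd vanish. Since all norms on tuples of polynomials of degree at most $k$ are equivalent,

$$c\sum_{j\le k}t^j\|H_j\|^2\le\|S_k\|^2\le K\sum_{j\le k}t^j\|H_j\|^2.\tag{2.3}$$

**Observation 2.1.** *The integer $\nu$ is finite, and the following hold.*

1. *For small $t$, $ct^\nu\le\min_{\mathcal F}C_{NI}\le Kt^\nu$.*
2. *Every limit network of a faithful cost, and in particular of $C_{NI}$, has flatness $\nu$.*
3. *$C_p$ is faithful if and only if $p\ge\nu$. In that case, $C_p/C_{NI}\to1$ uniformly on $\mathcal F$ as $t\to0$.*

**Proof.** If all $H_j(f)$ vanished, the analytic function $f$ would be a constant equal to every $y^i$, which is excluded. The compact sets $\{\theta:H_0=\dots=H_k=0\}$ thus decrease to the empty set. One of them is empty, so $\nu<\infty$.

The continuous function $\sum_{j\le\nu}\|H_j\|^2$ is positive on $\Theta$, so equation 2.3 gives

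$$\|S_\nu\|\ge c\sigma^\nu.\tag{2.4}$$

By equation 2.1, $\|R-S_\nu\|=O(\sigma)\|S_\nu\|$, and hence

$$C_{NI}=(1+O(\sigma))\|S_\nu\|^2.\tag{2.5}$$

This proves the lower bound in the first claim. A network of flatness $\nu$ gives the upper bound.

Comparison with that network shows that a minimizer $f_t$ of a faithful cost satisfies $C_{NI}(f_t,t)=O(t^\nu)$. By equations 2.3 and 2.5, $\|H_j(f_t)\|^2=O(t^{\nu-j})$ for $j<\nu$. This proves the second claim.

If $p<\nu$, a network of flatness $\nu$ has $C_p=0<C_{NI}$. If $p\ge\nu$, the difference $C_p-\|S_\nu\|^2$ consists of terms $\langle\sigma^jH_j,\sigma^kH_k\rangle$ with $\max(j,k)>\nu$. By equations 2.3 and 2.4, one factor has norm $O(\sigma)\|S_\nu\|$, and the other has norm $O(\|S_\nu\|)$. Equation 2.5 completes the proof. ∎

Infinitesimal noise thus cancels as many successive derivatives at the data as the class permits. Selection by successive orders is familiar from asymptotic developments of variational problems (Anzellotti & Baldo, 1993). The questions here are how long the succession lasts and what happens when it is cut short.

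**2.2 Minimizers of a Short Expansion.** One might expect $C_p$ to be indifferent among networks of flatness greater than $p$. In fact, it can reward a nonzero derivative of order $p+1$.

**Observation 2.2.** *Suppose that $\min_{\mathcal F}C_p\le-\alpha^2t^{p+1}$ for some $\alpha>0$ and all small $t$. Then the minimizers $f_t$ of $C_p$ satisfy $\liminf_{t\to0}\|H_{p+1}(f_t)\|\ge\alpha$, and every limit network of $C_p$ has flatness exactly $p+1$.*

**Proof.** In equation 2.2, the terms with $j,k\le p$ sum to $\|S_p\|^2$. In every other term, exactly one index exceeds $p$. Using $\langle H_p,H_{p+1}\rangle=0$ and equation 2.3, we obtain

$$C_p=\|S_p\|^2+2\sigma^{p+1}\langle S_p,H_{p+1}\rangle+O(\sigma^{p+2}\|S_p\|).\tag{2.6}$$

Consequently,

$$C_p\ge\|S_p\|^2-2\sigma^{p+1}\|S_p\|\big(\|H_{p+1}\|+K\sigma\big)\ge-t^{p+1}\big(\|H_{p+1}\|+K\sigma\big)^2.$$

The last expression shows that $\|H_{p+1}(f_t)\|\ge\alpha-K\sigma$. The middle expression is negative at $f_t$, so $\|S_p(f_t)\|=O(\sigma^{p+1})$. By equation 2.3, $H_j(f_t)\to0$ for every $j\le p$. ∎

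**2.3 Deep Networks.** We need a quantitative form of Hermite interpolation, proved in the appendix.

**Observation 2.3.** *Let $s_1,\dots,s_r$ be distinct reals, and let $\varphi_i$ be real analytic near $s_i$. There is $\kappa\ge e$ such that for every $k\ge1$, some function*

$$g(s)=v_0+\sum_{j=1}^{rk}v_j\tanh(s+b_j),\qquad |b_j|\le1,\qquad\sum_{j\ge0}|v_j|\le\kappa^k,$$

*satisfies $g(s)-\varphi_i(s)=O(|s-s_i|^k)$ near each $s_i$. The biases $b_j$ depend only on $rk$.*

We apply this to finitely many families $(s_i,\varphi_i)$, all determined by the sample, and take one $\kappa$ for all of them. Fix a unit vector $\mathbf a$ such that the numbers $s_i=\mathbf a\cdot\mathbf x^i$ are distinct, and write $s=\mathbf a\cdot\mathbf x$.

Let $\mathcal F(D,h,B)$ be the class of fully connected networks with $D$ hidden layers of width $h$ and all weights and biases in $[-B,B]$.

**Observation 2.4 (main result).** *There is $B_0$, depending only on the sample, with the following property. Let $D\ge2$, $h\ge2\ell+8$, $B\ge B_0$, and $\mathcal F=\mathcal F(D,h,B)$. Then $\nu\ge2^D$, and for every $1\le p\le2^D-2$:*

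1. *Every limit network of $C_p$ has flatness $p+1$. In particular, no function is a limit network of both $C_p$ and $C_{NI}$.*
2. *The minimizers $f_t$ of $C_p$ satisfy $C_{NI}(f_t,t)/\min_{\mathcal F}C_{NI}\ge c\,t^{p+1-2^D}$ for small $t$.*
3. *No cost that depends on $f$ only through its derivatives of orders $0,\dots,p$ at the inputs is faithful.*

The construction multiplies by finite differences and raises to powers by repeated squaring, as in Rolnick and Tegmark (2018). Only orders of vanishing matter here, which allows the weights to remain bounded.

**Proof.** Put $q=p+1\le2^D-1$. For each layer $n$, we construct three functions $A_n,U_n,G_n$ of $s$, each an affine combination of the outputs of that layer.

*First layer.* By observation 2.3 with $k=2$, the same $2\ell$ units provide $A_1$ and $U_1$ such that, near each $s_i$,

$$A_1=y^i+O(|s-s_i|^2),\qquad U_1=(s-s_i)+O(|s-s_i|^2).$$

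Set $G_1=U_1$.

*Later layers.* Apply observation 2.3 at the distinct target values. It gives a function $g$ with at most $2\ell$ units such that $g(y)=y^i+O(|y-y^i|^2)$ near each $y^i$. Set $A_{n+1}=g(A_n)$ and $U_{n+1}=\tanh U_n$. By induction,

$$A_n=y^i+O(|s-s_i|^{2^n}),\qquad U_n=(s-s_i)+O(|s-s_i|^2).$$

For $k=2,3$, define

$$\begin{aligned}M_k(u_1,\dots,u_k)&=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\tanh\Big(1+\sum_{j\in I}u_j\Big)\\&=u_1\cdots u_k\int_{[0,1]^k}\tanh^{(k)}\Big(1+\sum_j\tau_ju_j\Big)\,d\boldsymbol\tau.\end{aligned}$$

This uses at most seven units. Both $\tanh''(1)$ and $\tanh'''(1)$ are nonzero, the latter because $\tanh^2(1)\ne1/3$.

Suppose that $G_n$ vanishes to order $j$ at every $s_i$, with the same nonzero leading coefficient. The three functions

$$\tanh G_n,\qquad M_2(G_n,G_n),\qquad M_3(G_n,G_n,U_n)$$

then have this property with orders $j$, $2j$, and $2j+1$. We choose $G_{n+1}$ among them by following the binary digits of $q$, and use the first choice once the digits are exhausted. After $D-1$ steps,

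$$G_D=\beta(s-s_i)^q+O(|s-s_i|^{q+1}),$$

with $\beta\ne0$ independent of $i$.

*Size and weights.* Each layer uses at most $2\ell+8$ units. The coefficients expressing $A_n,U_n,G_n$ in terms of layer $n$ are at most $\kappa^2$ in absolute value. Each unit of the next layer receives a sum of at most three of these functions and a constant of absolute value at most 1. With $B_0=3\kappa^2+1$, the class therefore contains $A_D$, as well as $A_D+G_D+\gamma$ and $A_D+G_D+\gamma U_D$ for $|\gamma|\le1$. The first of these shows that $\nu\ge2^D$.

*A negative value of $C_p$.* Let $\epsilon\in\{0,1\}$ have the parity of $q$. Put $\lambda=\beta\,\mathbb E(\mathbf a\cdot\boldsymbol\xi)^{q+\epsilon}\ne0$, and let

$$f=A_D+G_D-\lambda\sigma^{q-\epsilon}U_D^{\,\epsilon},$$

where $U_D^0=1$. Since $q-\epsilon\ge2$, this network belongs to $\mathcal F$ for small $\sigma$. In every entry,

$$S_p(f)=-\lambda\sigma^q(\mathbf a\cdot\boldsymbol\xi)^\epsilon+O(\sigma^{q+1}),\qquad H_q(f)=\beta(\mathbf a\cdot\boldsymbol\xi)^q+O(\sigma^2).$$

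Equation 2.6 gives

$$C_p(f,t)=t^q\big(\lambda^2-2\lambda^2+O(\sigma)\big).$$

Observation 2.2 thus applies with $\alpha=|\lambda|/2$. Since $p+1<2^D\le\nu$, the first claim follows from it and from observation 2.1. Equations 2.3 and 2.5 also give $C_{NI}(f_t,t)\ge ct^{p+1}$, which proves the second claim.

Finally, $A_D$ and $A_D+G_D$ have the same derivatives up to order $p$ at the inputs. Their perturbed costs are respectively $O(t^{p+2})$ and at least $ct^{p+1}$. A cost that gives them the same value is not faithful. ∎

**Remark 1.** Positive penalties do not restore the equivalence. Consider any nonnegative cost that vanishes when $H_0=\dots=H_p=0$. For $p=1$, an example is the gradient penalty $C_0+t\ell^{-1}\sum_i|\nabla f(\mathbf x^i)|^2$. For every $t$, such a cost has the global minimizer $A_D+G_D$, which is not a limit network of $C_{NI}$.

**Remark 2.** There is no conflict with the local result of Grandvalet et al. (1997, observation 2.3), which assumes nondegenerate critical points. For the architectures above, that assumption fails for every sample satisfying assumption 1.

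**2.4 An Upper Bound on the Order.** Flatness can be bounded by a multiplicity estimate for polynomial differential equations.

**Theorem 2.1 (Gabrielov, 1999).** *Consider a polynomial vector field on $\mathbb C^n$ of degree at most $q\ge1$ that does not vanish at a given point. Let $P$ be a polynomial of degree at most $r$, where $r\ge n-1$. If $P$ is not identically zero on the trajectory through that point, its order of vanishing there along the trajectory is at most*

$$2^{2n-1}\sum_{j=1}^n\big(r+(j-1)(q-1)\big)^{2n}.$$

**Observation 2.5.** *For $\mathcal F(D,h,B)$ and $n=hD+1$, we have $\nu\le n(4Dn)^{2n}$, whatever the value of $B$.*

**Proof.** Let $\nu(f)\ge1$, choose $y^i\ne y^j$, and restrict $f$ to the line $\mathbf x^i+\tau(\mathbf x^j-\mathbf x^i)$. Since $\tanh'=1-\tanh^2$, the derivative in $\tau$ of a unit of layer $k$ is a polynomial of degree at most $2k$ in the unit outputs. Together with $\tau'=1$, these equations define a nonvanishing vector field of degree at most $2D$ in dimension $n$.

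The function $f-y^i$ is affine in these variables. It is analytic along the line, vanishes to order at least $\nu(f)$ at $\tau=0$, and is nonzero at $\tau=1$. Apply theorem 2.1 with $r=n$ and $q=2D$. ∎

Under the hypotheses of observation 2.4 and at fixed width, the least faithful order therefore lies between $2^D$ and $2^{O(D\log D)}$.

## 3 Replications and Prediction

**3.1 Few Replications Suffice for Faithfulness.** The concentration inequalities of Grandvalet et al. (1997, section 3.3) control absolute deviations of $C_{NI}^m$ on the scale $\sqrt{t/(m\ell)}$. When $\nu\ge1$, the minimum of $C_{NI}$ lies on the much smaller scale $t^\nu$. It might seem that reaching this scale requires enough points to determine a polynomial of degree $\nu$. A dimension count shows that it does not.

The count follows the test-set arguments of Heintz and Schnorr (1980) and Sontag (2002), applied here to limits of rescaled residuals. A set is called *definable* if it is described by a first-order formula using real constants, $+$, $\times$, $<$, and $\exp$.

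**Theorem 3.1 (Wilkie, 1996; van den Dries, 1998, chap. 4).** *Definable sets have a dimension with the following properties.*

1. *Definable maps do not increase dimension.*
2. *If $\Gamma$ is nonempty and definable, then $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$.*
3. *A definable set whose fibers over a definable base $Z$ have dimension at most $r$ has dimension at most $\dim Z+r$.*
4. *A definable subset of $\mathbb R^n$ of dimension less than $n$ has Lebesgue measure zero.*

**Observation 3.1.** *If $m\ge W+1$, then almost surely $C_{NI}^m$ is faithful, with constants depending on the noise vectors. In particular, all its limit networks have flatness $\nu$.*

**Proof.** Write $|u|_m^2=(m\ell)^{-1}\sum_{k,i}u_i(\boldsymbol\xi^{k,i})^2$, so that $C_{NI}^m=|R|_m^2$. Let $u(\theta,\sigma)=S_\nu/\|S_\nu\|$. This is a point of the unit sphere in the finite-dimensional space of tuples of polynomials of degree at most $\nu$. For fixed noise vectors, $|\cdot|_m$ is bounded on that sphere. Equations 2.1, 2.4, and 2.5 then give

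$$\sup_{\theta\in\Theta}\left|\frac{C_{NI}^m(f_\theta,t)}{C_{NI}(f_\theta,t)}-|u(\theta,\sigma)|_m^2\right|\longrightarrow0\qquad(t\to0).\tag{3.1}$$

It remains to bound $|u(\theta,\sigma)|_m$ from below.

The coefficients of $H_j(f_\theta)$ are definable functions of $\theta$. Hence

$$\Gamma=\{(\sigma,u(\theta,\sigma)):\theta\in\Theta,\ 0<\sigma\le1\}$$

is definable, with dimension at most $W+1$. Let $Z=\{u:(0,u)\in\overline\Gamma\}$. This is a compact definable subset of the unit sphere. Since $\{0\}\times Z\subset\overline\Gamma\setminus\Gamma$, we have $\dim Z\le W$.

Each $u\in Z$ has an entry $u_i$ that is a nonzero polynomial, whose zero set has dimension at most $d-1$. The configurations of noise vectors with $|u|_m=0$ therefore form a set of dimension at most $m\ell d-m$. The union of these sets over $u\in Z$ has dimension at most

$$W+m\ell d-m<m\ell d,$$

so it has probability zero.

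Almost surely, then, $\min_Z|u|_m>0$. By compactness, the distance from $u(\theta,\sigma)$ to $Z$ tends to zero uniformly in $\theta$. Equation 3.1 gives faithfulness. ∎

At fixed width, $W$ is linear in $D$. In the setting of observation 2.4, linearly many replications thus achieve a property that requires exponentially many Taylor terms.

**3.2 Relative Fluctuations.** The constants in observation 3.1 can be very poor. To measure this, let

$$E_m=\limsup_{t\to0}\ \sup_{f\in\mathcal F}\left|\frac{C_{NI}^m(f,t)}{C_{NI}(f,t)}-1\right|.$$

By equation 3.1, which holds for every $m$, we have $E_m=\max_{u\in Z}\big||u|_m^2-1\big|$. The problem thus reduces to gaussian sampling of polynomials, where exponential dependence on the degree is familiar (Hampton & Doostan, 2015).

**Observation 3.2.** *If $\nu\ge d$, then for every $m$,*

$$\mathbb P\{E_m\le1/2\}\le(m\ell+2)e^{-\nu/12},\qquad \mathbb E\,E_m^2\le\frac{\ell\,144^\nu}{m}.$$

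**Proof.** A network of flatness $\nu$ provides a homogeneous element $u=H_\nu/\|H_\nu\|$ of $Z$. The Chernoff bounds for chi-square variables give

$$\mathbb P\{\chi^2_d>d+\nu\}\le e^{-\nu^2/(4d+4\nu)},\qquad\mathbb P\{\chi^2_{d+2\nu}\le d+\nu\}\le e^{-\nu^2/(4d+8\nu)}.$$

Both are at most $e^{-\nu/12}$. Outside an event of probability at most $m\ell e^{-\nu/12}$, all noise vectors therefore satisfy $|\boldsymbol\xi^{k,i}|^2\le d+\nu$.

By integration in polar coordinates, the contribution of such vectors to $|u|_m^2$ has expectation $\mathbb P\{\chi^2_{d+2\nu}\le d+\nu\}$. By Markov's inequality, it reaches $1/2$ with probability at most $2e^{-\nu/12}$. This proves the first bound.

For the second, take a gaussian-orthonormal basis of the polynomials of degree at most $\nu$. It has $\binom{d+\nu}{d}\le4^\nu$ elements. Let $\mathbf G_i$ be its empirical Gram matrix on $\boldsymbol\xi^{1,i},\dots,\boldsymbol\xi^{m,i}$. Hypercontractivity states that $\mathbb EP^4\le9^\nu(\mathbb EP^2)^2$ when $\deg P\le\nu$ (Janson, 1997, chap. 5). Each entry of $\mathbf G_i$ thus has variance at most $9^\nu/m$. The bound follows from $E_m^2\le\sum_i\|\mathbf G_i-\mathbf I\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. ∎

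For a fixed sample and large $\nu$, the number of replications needed for $E_m\le1/2$ with probability $1/2$ is therefore $\exp(\Theta(\nu))$. In the setting of observation 2.4, it is at least doubly exponential in the depth. The absolute deviation bounds of Grandvalet et al. consequently have no relative counterpart, uniform in $t$, with polynomially many replications.

**3.3 Prediction with One Hidden Layer.** The difference between $C_1$ and $C_{NI}$ also appears in the predictions, at variances that need not be extremely small. Let $\mathcal F_{N,V}$ consist of the networks

$$f(\mathbf x)=v_0+\sum_{j=1}^Nv_j\tanh(\mathbf w_j\cdot\mathbf x+b_j),\qquad|\mathbf w_j|\le1,\quad|b_j|\le1,\quad\sum_{j\ge0}|v_j|\le V.$$

Write $\|\cdot\|_{i,r}$ for the root mean square over the ball of radius $r$ around $\mathbf x^i$, and define

$$L_\delta(f)=\frac1\ell\sum_i\|f-y^i\|_{i,\delta}^2,\qquad\Lambda(f)=\frac1\ell\sum_i\big(\Delta f(\mathbf x^i)\big)^2.$$

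The quantity $L_\delta$ is the risk when test inputs are scattered uniformly within $\delta$ of the training inputs and keep their targets. It measures the local invariance that NI is meant to produce. The sample is fixed and is not drawn from this test law.

**Observation 3.3.** *For every sufficiently small $\delta>0$, there are $c,K,V_0>0$, depending only on $\delta$ and the sample, such that the following hold for $\mathcal F_{N,V}$ when $V\ge V_0$ and $N\ge\ell\log V$.*

1. *$c\log V\le\nu\le K\log V$.*
2. *If $0<t\le(\log V)^{-2}$, every minimizer of $C_{NI}$ satisfies $L_\delta\le V^{-2}$.*
3. *If $0<t\le1$, every minimizer of $C_1$ satisfies $L_\delta\ge cV^2$.*
4. *Every limit network of $C_1$ has flatness at least 2 and maximizes $\Lambda$ among all networks of the class with flatness at least 2.*

**Proof.** In this proof, constants do not depend on $N$ or $V$. We take $V\ge\max_i|y^i|$ and increase $V_0$ as needed.

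*First claim.* The function $\tanh$ maps the strip $|\operatorname{Im}z|<\pi/4$ conformally onto the unit disk. Along any line through $\mathbf x^i$ parameterized by arc length, $f-y^i$ is thus holomorphic and bounded by $2V$ on this strip. Schwarz's lemma gives

$$|f(\mathbf x)-y^i|\le2V\big(\tanh|\mathbf x-\mathbf x^i|\big)^{\nu(f)}.\tag{3.2}$$

If $\nu(f)\ge1$, taking $\mathbf x=\mathbf x^j$ with $y^j\ne y^i$ yields $\nu(f)\le K\log V$.

For the lower bound, let $k=\lfloor\log V/(2\log\kappa)\rfloor$, so that $k\ge\log V/(4\log\kappa)$ for large $V$. Observation 2.3 gives a network of flatness at least $2k$ that uses $2k\ell\le N$ units, with output weights of total size at most $\kappa^{2k}\le V$.

*Second claim.* Apply equation 3.2 to this network. We have $\mathbb E|\boldsymbol\xi|^{4k}\le(d+4k)^{2k}$ and $\sigma(d+4k)\le d+2$, so

$$\min C_{NI}\le4V^2\big((d+2)\sigma\big)^{2k}.$$

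The gaussian density is bounded below on the unit ball. Every minimizer $f$ therefore satisfies $\|f-y^i\|_{i,\sigma}\le V(K\sigma)^k$.

Let $T_j$ be the Taylor polynomial of degree $j-1$ of $f-y^i$ at $\mathbf x^i$. For every network of the class, Cauchy's estimates along lines give

$$|f(\mathbf x)-y^i-T_j(\mathbf x)|\le4V\big(2|\mathbf x-\mathbf x^i|\big)^j\qquad\text{if }|\mathbf x-\mathbf x^i|\le1/4.\tag{3.3}$$

We may assume $\sigma\le\delta\le1/4$. Any polynomial $T$ of degree at most $k$ satisfies

$$\|T\|_{i,\delta}\le(K\delta/\sigma)^k\|T\|_{i,\sigma},\tag{3.4}$$

with $K$ depending only on $d$. To see this, expand $T$ in products of normalized Legendre polynomials on the cube inscribed in the smaller ball. There are at most $2^{kd}$ terms, and the normalized Legendre polynomial of degree $j$ is bounded by $(4\rho)^j$ on $[-\rho,\rho]$ for $\rho\ge1$.

Now apply equation 3.3 at radius $\sigma$, then equation 3.4 to $T_k$, then equation 3.3 at radius $\delta$. We obtain $\|f-y^i\|_{i,\delta}\le V(K_1\delta)^k$, where $K_1$ depends only on the sample. If $K_1\delta\le\kappa^{-8}$, this is at most $1/V$.

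*Third claim.* With $r_i=f(\mathbf x^i)-y^i$, completing the square in equation 1.3 gives

$$C_1=\frac1\ell\sum_i\Big[\Big(r_i+\frac t2\Delta f(\mathbf x^i)\Big)^2+t|\nabla f(\mathbf x^i)|^2\Big]-\frac{t^2}4\Lambda(f).\tag{3.5}$$

Use observation 2.3 to order 3 to obtain $g_0$ for $\varphi_i=y^i$ and $g_1$ for $\varphi_i=(s-s_i)^2/2$. With $\lambda=V/(4\kappa^3)$, the network $g_0+\lambda(g_1-t/2)$ belongs to the class and has $C_1=-t^2\lambda^2/4$. By equation 3.5, every minimizer has $\Lambda\ge\lambda^2$, so $|\Delta f(\mathbf x^i)|\ge\lambda$ for some $i$.

Scaling and equivalence of norms on quadratic polynomials give $\|T_3\|_{i,r}\ge cr^2\lambda$. Equation 3.3 then yields

$$\|f-y^i\|_{i,r}\ge cr^2\lambda-32Vr^3.$$

For a small fixed $r\le\delta$, this is at least a constant times $V$. The claim follows from $L_\delta\ge\ell^{-1}(r/\delta)^d\|f-y^i\|_{i,r}^2$.

*Fourth claim.* Since $\min C_1\le0$, equation 3.5 shows that every limit network has flatness at least 2. Let $f^*$ maximize $\Lambda$ on the compact set of networks with that property.

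The cost $C_1$ depends only on

$$J(f)=\big(r_i,\nabla f(\mathbf x^i),\Delta f(\mathbf x^i)\big)_i\in\mathbb R^{\ell(d+2)}.$$

Since $N>\ell(d+2)$ for large $V$, Carathéodory's theorem shows that $J(\mathcal F_{N,V})$ is convex. This set contains every point $(\rho_i,\mathbf 0,0)_i$ with $|\rho_i|\le1$. Indeed, observation 2.3 to order 3 gives a function for each of the $\ell$ indicator targets, and we can add a linear combination of these to $g_0$.

Fix $0<\varepsilon<1$, and let $\rho_i=-(1-\varepsilon)t\,\Delta f^*(\mathbf x^i)/(2\varepsilon)$. For small $t$, some network realizes the point

$$(1-\varepsilon)J(f^*)+\varepsilon(\rho_i,\mathbf 0,0)_i.$$

Its cost is $-t^2(1-\varepsilon)^2\Lambda(f^*)/4$. By equation 3.5, every minimizer has $\Lambda\ge(1-\varepsilon)^2\Lambda(f^*)$. Let $t\to0$ and then $\varepsilon\to0$. ∎

**Remark.** As the weight budget and width grow, the local risk of NI tends to zero in the stated range of variances, while that of its first-order substitute tends to infinity. Reducing $t$ further does not narrow this separation.

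## 4 Conclusion and Perspective

For tanh networks with bounded weights, one integer governs the small-variance behavior of NI on a given sample. The maximal flatness $\nu$ is the exponent of the minimal perturbed cost and the least faithful Taylor order. When it is large, it is also proportional to the logarithm of the number of replications needed for small relative error. It is logarithmic in the output weight budget for the networks of section 3.3 and at least exponential in the depth for those of section 2.3.

The failure of the short expansions has a specific cause. Truncation at order $p$ keeps the cross terms involving derivatives of order $p+1$ but drops their squares. Minimization then makes these derivatives nonzero, whereas NI cancels them.

Several questions remain. The bounds $2^D$ and $2^{O(D\log D)}$ do not match. For $p\ge\nu$, minimizers of $C_p$ are asymptotically optimal for $C_{NI}$, but we have not shown that the two costs break all remaining ties in the same way. Finally, the results concern global minimizers, and the time that gradient descent needs to reach a given flatness remains to be studied.

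## Appendix: Hermite Interpolation with Bounded Weights

We prove observation 2.3. Put $n=rk$, $z=e^{2s}$, and $z_i=e^{2s_i}$. For $1\le j\le n$, let $\gamma_j=1+j/n$ and $b_j=-\frac12\log\gamma_j$. Then $|b_j|\le1$, and

$$\frac1{z+\gamma_j}=\frac{1-\tanh(s+b_j)}{2\gamma_j}.\tag{A.1}$$

Choose disjoint closed disks around the $z_i$ in the right half-plane, independent of $k$. Take them small enough that $\psi(z)=\varphi_i(\frac12\log z)$ is holomorphic near the $i$th disk. Let

$$Q(z)=\prod_{j=1}^n(z+\gamma_j),\qquad\omega(z)=\prod_{i=1}^r(z-z_i)^k.$$

Let $P$ be the real polynomial of degree less than $n$ such that $P-Q\psi$ vanishes to order at least $k$ at each $z_i$. Hermite's formula, with integration over the boundaries of the disks, reads

$$P(z)=\frac1{2\pi\mathrm i}\oint Q(\zeta)\psi(\zeta)\,\frac{\omega(\zeta)-\omega(z)}{\omega(\zeta)(\zeta-z)}\,d\zeta.$$

On the contour, $|Q|\le K^k$ and $|\omega|\ge c^k$. For $z\in[-2,-1]$, we have $|\omega(z)|\le K^k$ and $|\zeta-z|\ge1$. Hence $|P(-\gamma_j)|\le K^k$, with $K$ independent of $k$. Moreover,

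$$|Q'(-\gamma_j)|=\frac{(j-1)!\,(n-j)!}{n^{n-1}}\ge\frac{(n-1)!}{(2n)^{n-1}}\ge(2e)^{-n}.$$

The function

$$g=\frac PQ=\sum_{j=1}^n\frac{P(-\gamma_j)}{Q'(-\gamma_j)}\,\frac1{z+\gamma_j}$$

has the required contact with each $\varphi_i$. By equation A.1, it is a tanh network whose output coefficients have total absolute value at most $n(2e)^nK^k$. This is at most $\kappa^k$ for a suitable $\kappa$. ∎

## References

An, G. (1996). The effects of adding noise during backpropagation training on a generalization performance. *Neural Computation 8*(3):643–674.

Anzellotti, G., & Baldo, S. (1993). Asymptotic development by Γ-convergence. *Applied Mathematics and Optimization 27*:105–123.

Bishop, C. (1995). Training with noise is equivalent to Tikhonov regularization. *Neural Computation 7*(1):108–116.

Camuto, A., Willetts, M., Şimşekli, U., Roberts, S., & Holmes, C. (2020). Explicit regularisation in Gaussian noise injections. arXiv:2007.07368.

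Gabrielov, A. (1999). Multiplicity of a zero of an analytic function on a trajectory of a vector field. In *The Arnoldfest*, Fields Institute Communications 24 (pp. 191–200). Providence, RI: American Mathematical Society.

Grandvalet, Y., Canu, S., & Boucheron, S. (1997). Noise injection: Theoretical prospects. *Neural Computation 9*(5):1093–1108.

Hampton, J., & Doostan, A. (2015). Coherence motivated sampling and convergence analysis of least squares polynomial chaos regression. *Computer Methods in Applied Mechanics and Engineering 290*:73–97.

Heintz, J., & Schnorr, C. P. (1980). Testing polynomials which are easy to compute. In *Proceedings of the 12th ACM Symposium on Theory of Computing* (pp. 262–272).

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Leen, T. K. (1995). From data distributions to regularization in invariant learning. *Neural Computation 7*(5):974–981.

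Orvieto, A., Raj, A., Kersting, H., & Bach, F. (2023). Explicit regularization in overparametrized models via noise injection. In *Proceedings of AISTATS*. arXiv:2206.04613.

Rifai, S., Glorot, X., Bengio, Y., & Vincent, P. (2011). Adding noise to the input of a model trained with a regularized objective. arXiv:1104.3250.

Rolnick, D., & Tegmark, M. (2018). The power of deeper networks for expressing natural functions. In *International Conference on Learning Representations*.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science 12*:553–583.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society 9*:1051–1094.
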